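# Sharp Moment Thresholds for the Normalized k-Nearest Neighbors Estimator of Functional Expectile Shortfall Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alamari, Almulhim, Kaid and Laksaci studied the almost complete convergence of a k-nearest neighbors (kNN) estimator of the expectile-based shortfall, for responses with moments of all orders. This paper determines how far that assumption can be lowered when the error is measured in $L^q$, $q\ge1$. The estimator is divided by the estimated exceedance probability, as it must be to estimate the shortfall. The data are independent, the curve and the level are fixed, and the kernel is of bounded variation and bounded away from zero. The conditional laws are Hölder continuous, with comparable upper tails and a bounded moment of order above $q$. We give necessary and sufficient conditions for $L^q$ consistency, both pointwise and uniformly over the number of neighbors (UCNN). A moment of order $q+1$ suffices, and no weaker moment condition does. Along sequences with $k_{n+1}=O(k_n)$, consistency forces the upper tail to be $o(y^{-\alpha})$, where $\alpha$ is the golden ratio for $q=1$ and $1+\sqrt3$ for $q=2$. For Student errors with three degrees of freedom and negligible smoothing bias, the mean squared error has order $k^{-1/3}$, against $O(k^{-1})$ for the quantile-based shortfall. For power tails, we determine exactly when a data-driven $k$ can restore consistency. These lower bounds concern the plug-in estimator, and a floor on its denominator avoids them.

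**Keywords:** kNN estimator; expectile regression; expected shortfall; lower bound; maximal inequality; heavy tails

## 1. Introduction

The expected shortfall averages the losses above a threshold, usually the value at risk (VaR). Alamari et al. [1] replaced this threshold by the conditional expectile, because the expectile reacts to the size of extreme losses. They gave almost complete convergence rates for a functional kNN estimator, assuming conditional moments of all orders, and their numerical study favored the expectile over the VaR. Since financial returns are commonly modeled with few finite moments, it is natural to ask how many the estimator needs. We answer this question for the $L^q$ risk. The sensitivity of the expectile turns out to cost one entire moment.

The first component of the problem is shortfall estimation. Kernel estimators with a VaR threshold were studied in [2,3], and in [4] for functional regressors. The closest negative result is that of [5], where the empirical VaR-based shortfall is shown to have poor deviation probabilities under Pareto tails. Its mean squared error nevertheless keeps the usual order as soon as a moment of order above two exists.

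The second component is the expectile, introduced in [6] and linked to the shortfall in [7]. Consistency and limit laws for sample expectiles are given in [8,9], and expectile-based shortfalls at extreme levels are studied in [10]. We know of no earlier criterion for the convergence of moments of the plug-in expectile shortfall.

The third component is uniformity in $k$. Functional kNN regression was developed in [11,12], and UCNN results appear in [13]. For averages of independent copies of a variable $X$, the maximal function has a classical exact theory [14,15]. It belongs to $L^q$, $q>1$, if and only if $X$ does, and it is integrable if and only if $|X|\ln^+|X|$ is. Theorem 2 below is the counterpart for the expectile shortfall.

Under the hypotheses of Section 3, and for the normalized estimator of Section 2, this paper proves the following: (1) one explicit function $\Lambda$ of the upper tail decides pointwise $L^q$ consistency and polynomial rates, with no regular variation assumption; (2) the sharp sufficient moment order is $q+1$, and the sharp necessary tail exponent is $(q+\sqrt{q^2+4q})/2$; (3) UCNN convergence in $L^q$ is equivalent to an integral test; (4) for power tails, an explicit condition on the range of $k$ is necessary and sufficient for a consistent selector to exist. The proofs borrow the single large jump principle and the truncation method of [16]. The new ingredient is the way a single loss empties the tail over which it is averaged.

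Section 2 defines the estimator. Sections 3 and 4 treat pointwise and UCNN convergence. Section 5 covers the selection of $k$ and the comparison with the VaR, and Section 6 concludes. The intermediate results are proved in Section 7.

## 2. Normalized kNN Estimator of Expectile Shortfall Regression

Let $(A_1,B_1),\dots,(A_n,B_n)$ be independent copies of $(A,B)\in\mathcal F\times\mathbb R$, where $\mathcal F$ carries a semi-metric $d$. Fix $a\in\mathcal F$, $p\in(0,1)$ and a version of the conditional laws. Put
$$G(t\mid a')=\mathbb P(B>t\mid A=a'),\qquad G(t)=G(t\mid a),\qquad \psi(u)=pu^+-(1-p)u^-.$$
The expectile $e=EXR_p(a)$ solves $\mathbb E[\psi(B-e)\mid A=a]=0$. The shortfall of [1] is
$$S=CEA_p(a)=\mathbb E[B\mid B>e,A=a]=e+\Pi/\pi,$$
where $\Pi=\mathbb E[(B-e)^+\mid A=a]$ and $\pi=G(e)$.

Let $D_1\le\dots\le D_n$ be the ordered distances $d(a,A_i)$, with ties broken by index, and let $Y_1,\dots,Y_n$ be the corresponding responses. For a kernel $\mathbf K$, set
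$$w_{ik}=\frac{\mathbf K(D_i/D_k)}{\sum_{j\le k}\mathbf K(D_j/D_k)},\qquad i\le k,$$
with $0/0=0$ inside the kernel. Let $\hat e_k$ solve $\sum_{i\le k}w_{ik}\psi(Y_i-t)=0$, and put
$$\hat\pi_k=\sum_{i\le k}w_{ik}\mathbb 1_{Y_i>\hat e_k},\qquad \hat\Pi_k=\sum_{i\le k}w_{ik}(Y_i-\hat e_k)^+.$$
The estimator is
$$\hat S_k=\frac{\sum_{i\le k}w_{ik}Y_i\mathbb 1_{Y_i>\hat e_k}}{\hat\pi_k}=\hat e_k+\frac{\hat\Pi_k}{\hat\pi_k}.\tag{1}$$
The denominator vanishes only when $Y_1=\dots=Y_k$, and we then set $\hat S_k=\hat e_k$. In all cases $\hat e_k\le\hat S_k\le\max_{i\le k}Y_i$.

Formula (2) of [1] is the numerator of (1). By Lemma 1 below, it converges to $\pi S$ rather than to $S$. For a VaR threshold the missing factor is the known number $1-p$, but for an expectile it has to be estimated. Our lower bounds concern the ratio (1).

## 3. Pointwise Convergence

Fix $q\ge1$. The letters $c$ and $C$ denote positive constants that depend only on the model, the kernel and the fixed parameters. We use the following hypotheses.

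**(H1)** $\varphi(a,h)=\mathbb P(d(a,A)\le h)>0$ for all $h>0$.

**(H2)** For some $b>0$, all $a'$ and all $t$,
$$\int|G(u\mid a')-G(u)|\,du\le Cd^b(a,a'),\qquad |G(t\mid a')-G(e)|\le C\big(d^b(a,a')+|t-e|\big).$$

**(H3)** $\sup_{a'}\mathbb E[|B|^m\mid A=a']<\infty$ for some $m>q$.

**(H4)** $G$ is everywhere positive and, for some $L\ge1$, all $a'$ and all $y\ge L$,
$$L^{-1}G(Ly)\le G(y\mid a')\le LG(y/L).$$

**(H5)** $\mathbf K:[0,1]\to[1,\kappa]$ has bounded variation.

**(H6)** The integers $k_1=k_{1,n}\le k_2=k_{2,n}$ satisfy $k_1\to\infty$ and $k_2/n\to0$.

Choose $h_n\to0$ with $\varphi(a,h_n)\ge2k_2/n$ for large $n$, and put
$$\nu=1-1/\min(m,2),\qquad \rho_n=h_n^b+k_1^{-\nu}.$$

*Comments on the hypotheses.* The radius $h_n$ plays the role of $\phi^{-1}(k/n)$ in [1]. Unlike the Hölder condition there, (H2) involves the whole conditional law, because the expectile does. Condition (H4) has no analogue in [1]. It allows the results to be expressed through the single tail $G$. Conditions (H2)–(H4) hold in the model
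$$B=r(A)+\sigma(A)\varepsilon\tag{2}$$
when $r$, $\sigma>0$ and $1/\sigma$ are bounded, $r$ and $\sigma$ are Hölder at $a$, and $\varepsilon$ is independent of $A$, unbounded above, with a bounded density and a finite moment of order $m$.

For $y\ge0$ and $x>0$, define
$$\tau(y)=\inf\{t\ge1:\ t\ge yG(t)\},\qquad \Lambda(x)=x\int_0^\infty y^{q-1}G\big(y+x\tau(y)\big)\,dy.$$
The function $\Lambda(x)/x$ is bounded and nonincreasing.

These quantities have a simple meaning. One loss $z\gg k$ raises the expectile to the order $z/k$. This removes most ordinary losses from the tail, so that $z$ is divided by roughly $1+kG(z/k)$ instead of a multiple of $k$. The smallest loss that lifts $\hat S_k$ above $y$ in this way has order $y+k\tau(y)$.

In this section $k_1=k_2=k=k_n$, and $\mathcal R_n=\mathbb E|\hat S_k-S|^q$.

**Theorem 1.** *Under (H1)–(H6), there is $c_0\in(0,1)$ such that, for large $n$,*
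$$c\Lambda(Ck)\le\mathcal R_n\le C\rho_n^q+C\Lambda^*(k),\qquad \Lambda^*(k)=\sum_{j\ge0}2^{-qj}\Lambda(c_02^{-j}k).\tag{3}$$
*If also $k_{n+1}=O(k_n)$, then:*

*(i) $\mathcal R_n\to0$ if and only if $\Lambda(x)\to0$ as $x\to\infty$;*

*(ii) for any $s>0$ with $\rho_n^q=O(k^{-s})$, we have $\mathcal R_n=O(k^{-s})$ if and only if $\Lambda(x)=O(x^{-s})$.*

**Proof of Theorem 1.** Let $\Delta_k=|\hat e_k-e|+|\hat\Pi_k-\Pi|+|\hat\pi_k-\pi|$. For any fixed $y_1$,
$$|\hat S_k-S|\le C\Delta_k+(\hat S_k-y_1)^+.\tag{4}$$
If $\Delta_k\le\pi/2$, this follows from (1). Otherwise, use $\hat e_k\le\hat S_k\le y_1+(\hat S_k-y_1)^+$ and absorb the constants into $C\Delta_k$. Now (3) follows from Lemmas 1–3 below.

For $0\le s\le q/2$, we claim that
$$\Lambda(x)=O(x^{-s})\Rightarrow\Lambda^*(k)=O(k^{-s}),\qquad \mathcal R_n=O(k^{-s})\Rightarrow\Lambda(x)=O(x^{-s}),\tag{5}$$
and that both implications also hold with $o$ in place of $O$. In the first, $x^s\Lambda(x)$ is bounded on $(0,\infty)$ and $\sum_j2^{(s-q)j}<\infty$, so dominated convergence applies. For the second, given a large $x$, take the last $n$ with $Ck_n\le x$, where $C$ comes from the lower bound in (3). Then $x\asymp k_n$ because $k_{n+1}=O(k_n)$, and
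$$\Lambda(x)\le\frac{x}{Ck_n}\Lambda(Ck_n)=O(\mathcal R_n).$$
Statements (i) and (ii) follow, since the assumption in (ii) forces $s\le q/2$. □

**Lemma 1.** *Under (H1)–(H6), $\max_{k_1\le k\le k_2}\Delta_k\le C(h_n^b+W_n)$, where $W_n\ge0$ and $\mathbb EW_n^m\le Ck_1^{-m\nu}$.*

**Lemma 2.** *Under (H3)–(H5), there are $y_1>0$ and $c_0\in(0,1)$ such that, for all $l\le n$,*
$$\mathbb E\max_{l/2<k\le l}\big((\hat S_k-y_1)^+\big)^q\le C\big(\Lambda^*(l)+l^{-q}\big).$$

**Lemma 3.** *Under (H3)–(H5), for all $1\le k_1\le k_2\le n$,*
$$\mathbb E\min_{k_1\le k\le k_2}\big((\hat S_k-S)^+\big)^q\ge c\,\frac{k_1}{k_2}\Lambda(Ck_2),$$
$$\mathbb E\max_{k_1\le k\le k_2}\big((\hat S_k-S)^+\big)^q\ge c\sum_{k=k_1}^{k_2}\frac{\Lambda(Ck)}k.$$

The criterion yields explicit thresholds. Put
$$\alpha(q,s)=\tfrac12\Big(q+s+\sqrt{(q+s)^2+4q}\Big).$$

**Corollary 1.** *Assume (H1)–(H6) and $k_{n+1}=O(k_n)$, and let $0\le s\le q/2$.*

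*(i) If $G(y)\asymp y^{-\alpha}$ as $y\to\infty$, then $ck^\beta\le\mathcal R_n\le C(\rho_n^q+k^\beta)$ for large $n$, where $\beta=q+q/\alpha-\alpha$.*

*(ii) If $G(y)=O(y^{-q-1-s})$, then $\mathcal R_n=O(\rho_n^q)+o(k^{-s})$.*

*(iii) If $\mathcal R_n=O(k^{-s})$, then $G(y)=O(y^{-\alpha(q,s)})$. The same holds with $o$ in place of $O$.*

*(iv) Let $\Psi\ge0$ be nondecreasing on $[0,\infty)$, with $\Psi(y)=o(y^{q+1+s})$. There is a response $B\ge0$, independent of $A$, with a bounded nonincreasing density on $[0,\infty)$ and $\mathbb E\Psi(B)<\infty$, for which $k^s\mathcal R_n$ is unbounded. It satisfies (H2)–(H4) for every $m\in(q,q+1+s)$.*

By (i), the exponent in (iii) cannot be raised. By (iv), the exponent in (ii) cannot be lowered. Table 1 lists the main cases.

**Table 1.** Sharp thresholds under (H1)–(H6).

| Property | Necessary tail exponent | Sufficient moment order |
|---|---|---|
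| $L^1$ consistency | $(1+\sqrt5)/2\approx1.618$ | 2 |
| Mean square consistency | $1+\sqrt3\approx2.732$ | 3 |
| Mean squared error $O(1/k)$, when $h_n^{2b}=O(1/k)$ | $(3+\sqrt{17})/2\approx3.562$ | 4 |

Between the two columns, a lighter tail can be worse than a heavier one. For example, the estimator is mean square consistent for a Pareto law of index $2.8$, while its mean squared error is unbounded for some law with a finite moment of order $2.99$.

## 4. UCNN Convergence

Define
$$\mathcal U_n=\mathbb E\max_{k_1\le k\le k_2}|\hat S_k-S|^q,\qquad J=\int_0^\infty y^{q-1}\,\frac{\mathbb E[(B-y)^+\mid A=a]}{\tau(y)}\,dy.$$

**Theorem 2.** *Assume (H1)–(H5).*

*(i) If $J<\infty$, then $\mathcal U_n\to0$ for all sequences satisfying (H6). This is the case if $\mathbb E[(B^+)^{q+1}\mid A=a]<\infty$.*

*(ii) If $J=\infty$, then for every $k_2\to\infty$ with $k_2/n\to0$ there is $k_1$ satisfying (H6) for which $\mathcal U_n\to\infty$.*

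*(iii) If (H6) holds and $\Lambda(x)=O(x^{-s})$ with $0<s\le q/2$, then $\mathcal U_n=O(\rho_n^q+k_1^{-s})$.*

**Proof of Theorem 2.** Fubini's theorem gives $J=\int_0^\infty\Lambda(x)\,dx/x$. Cover $[k_1,k_2]$ by the blocks $(2^{i-1},2^i]$ with $k_1\le2^i<2k_2$. By (4) and Lemmas 1 and 2,
$$\mathcal U_n\le C\rho_n^q+C\sum_{2^i\ge k_1}\Lambda^*(2^i).$$
Together with the first implication in (5), this proves (iii).

Since $\Lambda(x)/x$ is nonincreasing, $\Lambda(x)\le2\int_{x/2}^x\Lambda(u)\,du/u$. Hence $\sum_{i\in\mathbb Z}\Lambda(c_02^i)\le2J$ and $\sum_{i\ge0}\Lambda^*(2^i)\le CJ$. This proves the first assertion of (i). The second follows from $\tau\ge1$.

If $J=\infty$, the series $\sum_k\Lambda(Ck)/k$ diverges by the integral test. Lemma 3 then gives (ii) when $k_1$ tends to infinity slowly enough. □

In particular, if $m\ge2$ and $G(y)=O(y^{-1-3q/2})$, the proof of Corollary 1(ii) shows that (iii) applies with $s=q/2$. Thus
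$$\mathcal U_n^{1/q}=O\big(h_n^b+k_1^{-1/2}\big).$$
This is the $L^q$ analogue of Theorem 2 of [1], without a logarithm. By Corollary 1(iv), applied with a slowly growing $k$, the order $1+3q/2$ cannot be lowered.

## 5. Practical Analysis

### 5.1. Smoothing Parameter Selection: Arbitrary Rules

Corollary 1 of [1] covers a cross-validated $k$ in the range $[k_1,k_2]$. A selector might avoid a large loss by stopping before it, or dilute it by taking more neighbors. The next result shows how much this can achieve.

**Theorem 3.** *Assume (H1)–(H6) and $G(y)\asymp y^{-\alpha}$, and put*
$$\delta_n=k_1\,k_2^{-(\alpha-q)(1+1/\alpha)}.$$
*For large $n$, every random $\hat k\in[k_1,k_2]$, even one that uses the true model, satisfies $\mathbb E|\hat S_{\hat k}-S|^q\ge c\delta_n$. Conversely,*
$$\mathbb E\big|\min(\hat S_{k_1},\hat S_{k_2})-S\big|^q\le C(\rho_n^q+\delta_n).$$
*An $L^q$-consistent selector therefore exists if and only if $\delta_n\to0$.*

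**Proof of Theorem 3.** The proof of Corollary 1(i) shows that $\Lambda(x)\asymp x^\beta$, and $\delta_n=k_1k_2^{\beta-1}$. So the lower bound is the first inequality of Lemma 3. The upper bound follows from (4), Lemma 1 and the next lemma. □

**Lemma 4.** *Under the hypotheses of Theorem 3,*
$$\mathbb E\big((\min(\hat S_{k_1},\hat S_{k_2})-y_1)^+\big)^q\le C(\delta_n+k_1^{-q\nu}).$$

### 5.2. Comparison with the VaR Threshold

Let $ES=(1-p)^{-1}\int_p^1VaR_u(a)\,du$, and let $\widehat{ES}_k$ be the same functional of the law that gives mass $w_{ik}$ to $Y_i$. Consider also the modified estimator
$$\check S_k=\hat e_k+\frac{\hat\Pi_k}{\max(\hat\pi_k,1/\ln k)}.$$

**Proposition 1.** *Under (H1)–(H6) with $k_1=k_2=k$, we have $\mathbb E|\check S_k-S|^q=O(\rho_n^q)$. If $m>2$, then also $\mathbb E|\widehat{ES}_k-ES|^2=O(h_n^{2b}+1/k)$.*

Table 2 applies Corollary 1(i) and Proposition 1 to model (2).

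**Table 2.** Mean squared error for Student errors with $\alpha$ degrees of freedom, when $h_n^{2b}=O(1/k)$.

| $\alpha$ | $\hat S_k$ | $\widehat{ES}_k$ and $\check S_k$ |
|---|---|---|
| $5/2$ | $\asymp k^{3/10}$ | $O(1/k)$ |
| $1+\sqrt3$ | $\asymp1$ | $O(1/k)$ |
| $3$ | $\asymp k^{-1/3}$ | $O(1/k)$ |
| $\ge(3+\sqrt{17})/2$ | $O(1/k)$ | $O(1/k)$ |

Almost complete consistency does not detect this behavior. Lemma 1 gives $\mathbb P(|\hat S_k-S|>\eta)=O(k^{-m\nu})$ for every $\eta>0$. With $\alpha=5/2$, $m=2.4$ and $k=\lfloor n^{0.9}\rfloor$, these probabilities are summable. The estimator then converges almost completely, while its mean squared error tends to infinity.

## 6. Conclusions and Prospects

Under (H1)–(H6), the function $\Lambda$ decides the pointwise and the uniform $L^q$ consistency of the normalized kNN expectile shortfall. An extreme loss enlarges the numerator of the estimator and shrinks its denominator, and in the worst case this costs exactly one moment. The numerical advantage over the VaR reported in [1] therefore cannot become a general mean square comparison of the plug-in estimators. A floor on the denominator removes the cost. Dependent data, levels $p$ tending to one, and sharp moment conditions for almost complete rates are not treated here.

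## 7. The Demonstration of the Intermediate Results

In the proofs of the lemmas we condition on $A_1,\dots,A_n$, except when bounding $D_k$. The weights are then fixed, and the $Y_i$ are independent with laws satisfying (H3) and (H4). All constants are uniform in the conditioning. Put $M=\sup_{a'}\mathbb E[|B|\mid A=a']$ and $\mu=\min(m,2)$, and write $\tau$ for $\tau(y)$.

The map $t\mapsto t-yG(t)$ is increasing and right-continuous. Hence
$$yG(\tau)\le\tau,\qquad t<yG(t)\quad\text{for }1\le t<\tau.\tag{6}$$
The definition also shows that $\tau$ is nondecreasing and that $\tau(y+z)\le\tau(y)+z$ for $z\ge0$. As $y\to\infty$, we have $\tau\to\infty$ because $G>0$, and $y/\tau\to\infty$ because $G\to0$. Substituting $u=\lambda y$ and using the monotonicity of $\tau$ gives
$$x\int_0^\infty y^{q-1}G\big(\lambda(y+x\tau(y))\big)\,dy\ \begin{cases}\le\lambda^{-q-1}\Lambda(\lambda x),&0<\lambda\le1,\\ \ge\lambda^{-q-1}\Lambda(\lambda x),&\lambda\ge1.\end{cases}\tag{7}$$

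**Proof of Lemma 1.** Let $\mathcal G$ consist of $\psi(\cdot-e)$, $(\cdot-e)^+$ and all indicators $\mathbb 1_{(t,\infty)}$. Put
$$Z_k=\max_{j\le k}\ \sup_{g\in\mathcal G}\Big|\sum_{i\le j}\big(g(Y_i)-\mathbb Eg(Y_i)\big)\Big|.$$
We have $\|Z_k\|_m\le Ck^{1/\mu}$. Indeed, the supremum is a submartingale in $j$, so Doob's inequality reduces the claim to $j=k$. For the first two functions, apply the Marcinkiewicz–Zygmund inequality and (H3). For the indicators, symmetrize and order the $Y_i$. The supremum is then bounded by the maximal modulus of a simple random walk of $k$ steps, whose $L^m$ norm is $O(\sqrt k)$. Summing over dyadic blocks yields
$$\Big\|\max_{k_1\le k\le n}Z_k/k\Big\|_m\le Ck_1^{-\nu}.$$

Since $D_i/D_k$ is monotone in $i$, Abel summation and (H5) give
$$\sup_{g\in\mathcal G}\Big|\sum_{i\le k}w_{ik}\big(g(Y_i)-\mathbb Eg(Y_i)\big)\Big|\le CZ_k/k.$$
Put $\eta_k=\min(D_k,1)^b+Z_k/k$. The first two functions of $\mathcal G$ are 1-Lipschitz, so (H2) and (H3) imply
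$$\Big|\sum_iw_{ik}\psi(Y_i-e)\Big|+\Big|\sum_iw_{ik}(Y_i-e)^+-\Pi\Big|\le C\eta_k.$$
The slope of $\psi$ is at least $\min(p,1-p)$, so $|\hat e_k-e|\le C\eta_k$, and then $|\hat\Pi_k-\Pi|\le C\eta_k$. The bound for the indicators is uniform in $t$. With the second part of (H2), it gives $|\hat\pi_k-\pi|\le C(\eta_k+|\hat e_k-e|)$. Thus $\Delta_k\le C\eta_k$.

Finally, Chernoff's bound gives $\mathbb P(D_{k_2}>h_n)\le\exp(-k_2/4)$. Take
$$W_n=\mathbb 1_{D_{k_2}>h_n}+\max_{k_1\le k\le n}Z_k/k.\qquad\square$$

**Proof of Lemma 2.** Set
$$c_1=\frac{1-p}{16L\kappa},\qquad R=\frac{2q}{\mu-1},\qquad c_2=\frac{c_1}{4R},\qquad c_0=\frac{c_2}L.$$
Choose $y_1$ so that every $y\ge y_1$ satisfies $\tau\ge\max(2L^2,2M/c_1)$, $y\ge2\tau$ and $c_2y\ge L$. Fix such a $y$, and put $S_l^*=\max_{l/2<k\le l}\hat S_k$ and
$$g_l(y)=\sum_{j\ge0}2^{-(q+1)j}G\big(c_0(y+2^{-j}l\tau)\big).$$
We construct events $U$ and $V$ such that
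$$\{S_l^*>y\}\subset\Big\{\max_{i\le l}Y_i>c_2(y+l\tau)\Big\}\cup U\cup V\tag{8}$$
and, for each $i\le l$,
$$\mathbb P\big(Y_i>c_2(y+l\tau)\big)+\mathbb P(Y_i>y,\,U)\le Cg_l(y),\qquad \mathbb P(V)\le C(y+l)^{-2q}.\tag{9}$$
By (H4), the first probability in (9) is at most $L$ times the term $j=0$ of $g_l$. If $l\tau\le y$, take $U=V=\emptyset$. Then (8) holds because $S_l^*\le\max_{i\le l}Y_i$. From now on, suppose that $l\tau>y$, which implies $l\ge2$.

*The event $U$.* Let $t=\tau/(2L)$, let $N$ count the indices $i\le\lfloor l/2\rfloor+1$ with $Y_i>t$, and put
$$U=\{N\le l\tau/(16Ly)\}.$$
By (H4) and (6), $\mathbb P(Y_i>t)\ge G(\tau/2)/L\ge\tau/(2Ly)$. If one index is omitted, the count still has mean at least $l\tau/(8Ly)$. Independence and Chernoff's bound give
$$\mathbb P(Y_i>y,\,U)\le LG(y/L)\exp\big(-l\tau/(64Ly)\big).$$
Take $j\ge1$ with $2^{j-1}<l\tau/y\le2^j$. Then $y/L\ge c_0(y+2^{-j}l\tau)$, and the exponential is at most $C2^{-(q+1)j}$. The right side is therefore at most $Cg_l(y)$.

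Suppose that $U$ fails and that $\hat S_k>y$ for some $k\in(l/2,l]$. Put $T=\sum_{i\le l}Y_i^+$. If $\hat e_k\le t$, at least $N$ responses enter the average (1), so $y<\kappa T/N$. If $\hat e_k>t$, the inequality $\psi(u-t)\le u^+-(1-p)t$ gives
$$0<\sum_iw_{ik}\psi(Y_i-t)\le\kappa T/k-(1-p)t.$$
In both cases $T>c_1l\tau$.

*The event $V$.* Let $z=c_1l\tau/(2R)$, $\xi_i=\min(Y_i^+,z)$ and $V=\{\sum_{i\le l}\xi_i>2Rz\}$. Outside $V$, the inequality $T>c_1l\tau$ forces $\max_{i\le l}Y_i>z\ge c_2(y+l\tau)$. This proves (8).

We have $\sum_i\mathbb E\xi_i\le Ml\le Rz$ and $v:=\sum_i\mathbb E\xi_i^2\le Clz^{2-\mu}$. For independent variables in $[0,z]$, Bennett's inequality [17] implies
$$\mathbb P\Big(\sum_i(\xi_i-\mathbb E\xi_i)>Rz\Big)\le\Big(\frac{3v}{Rz^2}\Big)^R.$$
Hence $\mathbb P(V)\le C(l\tau)^{-(\mu-1)R}\le C(y+l)^{-2q}$, which completes (9).

Since $S_l^*>y$ forces $Y_i>y$ for some $i\le l$, (8) and (9) give
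$$\mathbb P(S_l^*>y)\le Clg_l(y)+C(y+l)^{-2q},\qquad y\ge y_1.\tag{10}$$
By (7) and a direct integration,
$$l\int_0^\infty y^{q-1}g_l(y)\,dy\le C\Lambda^*(l),\qquad \int_0^\infty y^{q-1}(y+l)^{-2q}\,dy=Cl^{-q}.\tag{11}$$
Integrating (10) against $q(y-y_1)^{q-1}\le qy^{q-1}$ proves the lemma. □

**Proof of Lemma 3.** Put $C_1=8\max(M,L)$ and $C_2=\kappa(L+C_1)/p$. Choose $y_0\ge\max(S,1)$ with $L\int_{y_0}^\infty G\le1/4$. For $y\ge y_0$, set
$$t=L\tau,\qquad x_l=C_2(y+l\tau).$$
For $j\le l\le n$, let $E_{j,l}$ be the event on which
$$\sum_{i\le l,\,i\ne j}|Y_i|\le C_1l,\qquad \sum_{i\le l,\,i\ne j}\mathbb 1_{Y_i>t}\le C_1l\tau/y,\qquad Y_i\le x_i\ \text{ for all }i<j.$$
By (H4) and (6), $\mathbb P(Y_i>t)\le L\tau/y$. By Markov's inequality, each of the first two conditions fails with probability at most $1/8$. The third fails with probability at most $L\sum_{i\ge1}G(y+i)\le1/4$. As $E_{j,l}$ does not involve $Y_j$, the event $F_{j,l}=E_{j,l}\cap\{Y_j>x_l\}$ satisfies
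$$\mathbb P(F_{j,l})\ge G(Lx_l)/(2L).$$

We claim that, on $F_{j,l}$, $\hat S_k>y$ for every $k\in[j,l]$. First,
$$\sum_{i\le k}\mathbf K(D_i/D_k)\psi(Y_i-t)\ge pY_j-\kappa l(t+C_1)>0,$$
so $\hat e_k>t$. If $Y_1=\dots=Y_k$, then $\hat S_k=Y_j>y$. Otherwise, the responses above $\hat e_k$ are positive, they include the largest of the first $k$ responses, and there are at most $1+C_1l\tau/y$ of them. Therefore
$$\hat S_k\ge\frac{Y_j}{\kappa(1+C_1l\tau/y)}>y,$$
as claimed.

On $F_{j,l}$, the index $j$ is the first $i$ with $Y_i>x_i$. Events with different values of $j$ are thus disjoint. Using $F_{j,k_2}$ for $j\le k_1$, and then $F_{j,j}$ for $k_1\le j\le k_2$, we obtain
$$\mathbb P\Big(\min_{k_1\le k\le k_2}\hat S_k>y\Big)\ge\frac{k_1}{2L}G(Lx_{k_2}),\qquad \mathbb P\Big(\max_{k_1\le k\le k_2}\hat S_k>y\Big)\ge\frac1{2L}\sum_{j=k_1}^{k_2}G(Lx_j).$$
Write $y=y_0+u$ with $u\ge0$. Then $\hat S_k>y$ implies $\hat S_k-S>u$, and
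$$y+l\tau(y)\le(1+2y_0)\big(u+l\tau(u)\big).$$
Integrate against $qu^{q-1}\,du$ and apply (7). □

**Proof of Corollary 1.** By (3) and (5), it is enough to study $\Lambda$. Put $\gamma=q+1+s$.

(i) Here $\alpha>m>q$ and $\tau(y)\asymp\max(1,y^{1/(1+\alpha)})$. For $x\ge1$, the substitution $y=x^{1+1/\alpha}u$ gives
$$\Lambda(x)\asymp x^\beta\int_0^\infty u^{q-1}\Big(u+\max\big(x^{-1/\alpha},u^{1/(1+\alpha)}\big)\Big)^{-\alpha}du.$$
The integral increases to a finite positive limit, because $\alpha/(1+\alpha)<q<\alpha$. So $\Lambda(x)\asymp x^\beta$. Since $\beta<1$ and $\Lambda(x)\le Cx$, the bound $\Lambda(x)\le Cx^\beta$ holds for all $x>0$. Summing the series if $\beta>-q/2$, and using (5) otherwise, we get
$$\Lambda^*(k)\le C(k^\beta+k^{-q/2}).\tag{12}$$

(ii) The substitution $y=xu$ gives
$$x^s\Lambda(x)\le C\int_0^\infty u^{q-1}\big(u+\tau(xu)\big)^{-\gamma}du.$$
This tends to zero by dominated convergence, since $1\le\tau(xu)\to\infty$.

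(iii) Put $\alpha=\alpha(q,s)$, $f(t)=t^\alpha G(t)$ and $\epsilon(x)=x^s\Lambda(x)$. By (5), $\epsilon$ is bounded. The definition of $\alpha$ gives
$$\theta:=\frac{1+s}{1+\alpha}=\gamma-\alpha\in(0,1).$$
For large $y$, take $x=y/\tau$. Restricting the integral defining $\Lambda(x)$ to $[0,y]$ shows that $\Lambda(x)\ge xy^qG(2y)/q$, that is,
$$G(2y)\le q\,\epsilon(x)\,\tau^{1+s}y^{-\gamma}.$$
By (6), $(\tau/2)^{1+\alpha}<yf(\tau/2)$. When these inequalities are combined, the powers of $y$ cancel:
$$f(2y)\le C\epsilon(x)f(\tau/2)^\theta.\tag{13}$$
Since $\tau/2\le2y$ for large $y$, the finite quantity $f^*(z)=\sup_{0\le t\le z}f(t)$ satisfies $f^*(z)\le C+Cf^*(z)^\theta$. As $\theta<1$, the function $f$ is bounded. If $\epsilon(x)\to0$, then (13) also gives $f(y)\to0$.

(iv) Add $y^\gamma/\ln(3+y)$ to $\Psi$, so that $\mathbb E\Psi(B)<\infty$ implies finite moments of all orders below $\gamma$. Let $z_0=1$. Choose successively $z_j\ge4jz_{j-1}$ so large that
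$$\lambda_j:=j\,z_{j-1}^{1+s}z_j^{-\gamma}\quad\text{satisfies}\quad\lambda_j\big(z_j+\Psi(2z_j)\big)\le2^{-j-1}.$$
Put $\lambda_0=1-\sum_{j\ge1}\lambda_j$. Let $B$ be independent of $A$ and uniform on $[0,2z_j]$ with probability $\lambda_j$. Its density is bounded and nonincreasing on $[0,\infty)$, $\mathbb E\Psi(B)<\infty$, and (H2)–(H4) hold.

We have $z_jG(2z_{j-1})\le\sum_{i\ge j}z_i\lambda_i\le1$, so $\tau(y)\le2z_{j-1}$ for $y\le z_j$. Let $x_j=z_j/(4z_{j-1})\ge j$. For $y\le z_j/2$, we get $y+x_j\tau(y)\le z_j$. As $G(z_j)\ge\lambda_j/2$, it follows that
$$x_j^s\Lambda(x_j)\ge c\,x_j^{1+s}z_j^q\lambda_j\ge cj.$$
By (5), $k^s\mathcal R_n$ is unbounded. □

**Proof of Lemma 4.** Apply (8) with $l=k_2$ and $y\ge y_1$. The event $\hat S_{k_1}>y$ forces $Y_i>y$ for some $i\le k_1$, and it is independent of the $Y_i$ with $i>k_1$. Thus (9) gives
$$\mathbb P(\hat S_{k_1}>y,\ \hat S_{k_2}>y)\le Ck_1g_{k_2}(y)+C(y+k_2)^{-2q}+Ck_2(k_2\tau)^{-\alpha}\,\mathbb P(\hat S_{k_1}>y).$$
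By (11) and (12), the first two terms integrate against $y^{q-1}$ to at most $C(\delta_n+k_2^{-q/2})$.

For the third term, the inequality $x(y+x\tau)^{-\alpha}\le y^{1-\alpha}/\tau$, used in each term of $g_{k_1}$, turns (10) into
$$\mathbb P(\hat S_{k_1}>y)\le C\big(y^{1-\alpha}/\tau+y^{-2q}\big).$$
Since $\tau^{1+\alpha}\asymp y$, the third term is at most $Ck_2^{1-\alpha}(y^{-\alpha}+y^{-2q})$. Its integral against $y^{q-1}$ over $[y_1,\infty)$ is at most $Ck_2^{1-\alpha}$. The lemma follows because $q\nu\le q/2$ and $q\nu\le m-1<\alpha-1$. □

**Proof of Proposition 1.** Let $n$ be large. If $\Delta_k\le\pi/2$, then $\check S_k=\hat S_k$ and the error is at most $C\Delta_k$. If $\Delta_k>\pi/2$, the error is at most $C\Delta_k\ln k$. In this case Lemma 1 and $h_n\to0$ give $\Delta_k\le CW_n$, so $\Delta_k^q\le C\Delta_k^m\le CW_n^m$. Since $m>q$,
$$\mathbb E|\check S_k-S|^q\le C\rho_n^q+C(\ln k)^qk^{-m\nu}=O(\rho_n^q).$$

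Next, put $\hat G_k(t)=\sum_iw_{ik}\mathbb 1_{Y_i>t}$. The $L^1$ distance between two quantile functions equals that between the distribution functions, so
$$|\widehat{ES}_k-ES|\le(1-p)^{-1}\int|\hat G_k(t)-G(t)|\,dt.$$
Given the regressors, the integrated absolute bias of $\hat G_k$ is at most $C\min(D_k,1)^b$, and $\operatorname{Var}\hat G_k(t)\le Ck^{-1}(1+|t|)^{-m}$. For $m>2$, the square root of this bound is integrable. Minkowski's inequality and $\mathbb P(D_k>h_n)\le\exp(-k/4)$ complete the proof. □

## References

1. Alamari, M.B.; Almulhim, F.A.; Kaid, Z.; Laksaci, A. k-Nearest neighbors estimator for functional asymmetry shortfall regression. *Symmetry* **2024**, *16*, 928.
2. Scaillet, O. Nonparametric estimation and sensitivity analysis of expected shortfall. *Math. Financ.* **2004**, *14*, 115–129.
3. Cai, Z.; Wang, X. Nonparametric estimation of conditional VaR and expected shortfall. *J. Econom.* **2008**, *147*, 120–130.
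4. Ferraty, F.; Quintela-Del-Río, A. Conditional VAR and expected shortfall: A new functional approach. *Econom. Rev.* **2016**, *35*, 263–292.
5. Bartl, D.; Eckstein, S. Optimal nonparametric estimation of the expected shortfall risk. *arXiv* **2024**, arXiv:2405.00357.
6. Newey, W.K.; Powell, J.L. Asymmetric least squares estimation and testing. *Econometrica* **1987**, *55*, 819–847.
7. Taylor, J.W. Estimating value at risk and expected shortfall using expectiles. *J. Financ. Econom.* **2008**, *6*, 231–252.
8. Holzmann, H.; Klar, B. Expectile asymptotics. *Electron. J. Stat.* **2016**, *10*, 2355–2371.
9. Krätschmer, V.; Zähle, H. Statistical inference for expectile-based risk measures. *Scand. J. Stat.* **2017**, *44*, 425–454.
10. Daouia, A.; Girard, S.; Stupfler, G. Tail expectile process and risk assessment. *Bernoulli* **2020**, *26*, 531–556.
11. Burba, F.; Ferraty, F.; Vieu, P. k-Nearest neighbour method in functional nonparametric regression. *J. Nonparametr. Stat.* **2009**, *21*, 453–469.
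12. Kudraszow, N.; Vieu, P. Uniform consistency of kNN regressors for functional variables. *Stat. Probab. Lett.* **2013**, *83*, 1863–1870.
13. Kara-Zaitri, L.; Laksaci, A.; Rachdi, M.; Vieu, P. Data-driven kNN estimation in nonparametric functional data analysis. *J. Multivar. Anal.* **2017**, *153*, 176–188.
14. Marcinkiewicz, J.; Zygmund, A. Sur les fonctions indépendantes. *Fund. Math.* **1937**, *29*, 60–90.
15. Burkholder, D.L. Successive conditional expectations of an integrable function. *Ann. Math. Stat.* **1962**, *33*, 887–893.
16. Fuk, D.K.; Nagaev, S.V. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **1971**, *16*, 643–660.
17. Bennett, G. Probability inequalities for the sum of independent random variables. *J. Am. Stat. Assoc.* **1962**, *57*, 33–45.
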